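\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathbb{P}}

\title{A Mean Value Proof of the Privacy Bound\\ for Private Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to tune a differentially private algorithm is to run it a random number of times and release the best result. \citet{krw} bounded every $f$-divergence of this procedure in terms of the generating function of the number of runs. Their proof, which follows \citet{ps}, combines an integral representation, joint convexity, Jensen's inequality, a coupling and a maximization. We prove the full theorem from one supporting line and one application of the mean value theorem. For the hockey-stick divergence, which determines the $(\epsilon,\delta)$-guarantees, the proof uses no convexity and shows that the bound can be taken to be an identity. The same argument covers general output spaces with ties.
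\end{abstract}

\section{Introduction}

A model trained with differential privacy (DP) is usually the best of many attempts, and each attempt reads the sensitive data. Composition theorems charge for all of the attempts. \emph{Private selection} does better by keeping their number random and secret, and by releasing only the winner.

\citet{lt} showed that the best of a geometric number of runs of an $\epsilon$-DP mechanism is $3\epsilon$-DP. \citet{ps} gave a R\'enyi DP bound for an arbitrary distribution of the number of runs, and \citet{hypo} extended it to adaptive tuning. \citet{krw} carried the argument of \citet{ps} over to all $f$-divergences. This is their main theorem, and their privacy profile bounds for tuning follow from it. \citet{xiang} bound the $(\epsilon,\delta)$-guarantee of the same algorithm using the trade-off function of the base mechanism. Short privacy proofs are known for the random dropping algorithms of \citet{cohen} and \citet{ghazi}, but these rely on specially chosen distributions. For an arbitrary distribution and an arbitrary convex $f$, the only proof we know of is that of \citet{krw}.

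The difficulty in the theorem is that two output probabilities, one for each of two neighboring datasets, must be described by the \emph{same} post-processing of the base mechanism. Each probability is an increment of the generating function. Applying the mean value theorem to each of them gives two different intermediate points in general, and hence two different post-processings. The existing proof gets around this by averaging over coupled random points.

We observe that only one linear combination of the two probabilities matters, namely the one given by the supporting line of $f$ at their ratio. That combination is the increment of a single real function, so the mean value theorem supplies one point that serves both datasets. This is the whole proof, and it is written out in Appendix~\ref{app:main}. Taking a linear combination before applying the mean value theorem is a textbook device \citep[Theorems~5.9 and~5.19]{rudin}. Our contribution is its use in private selection.

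Section~\ref{sec:general} states the theorem and compares the two proofs. As an application, Section~\ref{sec:specific} recovers the bounds of \citet{krw} for the truncated negative binomial, binomial and Poisson distributions. We refer to their results by the numbering of the February 2024 arXiv version.

\section{Preliminaries}

We write $X\sim X'$ for neighboring datasets, under any symmetric neighboring relation. A prime marks a quantity computed from $X'$, except in $\varphi'$, where it denotes a derivative.

\begin{definition}
Let $f:[0,\infty)\to\mathbb{R}$ be convex. The $f$-divergence of two distributions $P$ and $P'$ on a finite set is
\[
H_f(P\|P')=\sum_y f\!\left(\frac{P(y)}{P'(y)}\right)P'(y).
\]
As usual, $f(u/0)\cdot 0$ means $u\lim_{z\to\infty}f(z)/z$ if $u>0$, and $0$ if $u=0$.
\end{definition}

We do not assume that $f$ is nonnegative, monotone or differentiable, or that $f(1)=0$. The choice $f(z)=[z-\ee^\epsilon]_+$ gives the hockey-stick divergence
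\[
H_{\ee^\epsilon}(P\|P')=\sum_y\,[P(y)-\ee^\epsilon P'(y)]_+ .
\]
The \emph{privacy profile} of a mechanism $\mathcal{M}$ is $\delta(\epsilon)=\sup_{X\sim X'}H_{\ee^\epsilon}(\mathcal{M}(X)\|\mathcal{M}(X'))$, for $\epsilon\in\mathbb{R}$. For $\epsilon\ge0$ it is the least $\delta$ for which $\mathcal{M}$ is $(\epsilon,\delta)$-DP \citep{balle}. The choice $f(z)=z^\alpha$ with $\alpha>1$ gives the R\'enyi divergence $D_\alpha=\frac{1}{\alpha-1}\log H_f$.

\begin{definition}
The probability generating function (PGF) of a random variable $K$ with values in $\{0,1,2,\dots\}$ is $\varphi(z)=\sum_{k\ge0}\PP(K=k)z^k$, for $z\in[0,1]$.
\end{definition}

We exclude the trivial case $K\equiv0$. Then $\varphi$ is continuous and strictly increasing on $[0,1]$, and $0<\varphi'<\infty$ on $(0,1)$. Also $\varphi'\le m:=\mathbb{E}[K]$. We allow $m=\infty$ and read $0\cdot\infty$ as $0$.

The proof of the main theorem uses two facts from one-variable calculus.
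\begin{itemize}
\item \emph{Mean value theorem.} If $h$ is continuous on $[0,1]$ and differentiable on $(0,1)$, then its derivative equals $h(1)-h(0)$ at some point of $(0,1)$.
\item \emph{Supporting line.} If $f$ is convex on $[0,\infty)$ and $r>0$, there are $a,b\in\mathbb{R}$ such that $az+b\le f(z)$ for all $z\ge0$, with equality at $z=r$.
\end{itemize}

\section{General Bound via the Mean Value Theorem}\label{sec:general}

Let $\Y$ be a finite totally ordered set, and let $Q$ and $Q'$ be the output distributions on $\Y$ of the base mechanism for $X\sim X'$. Write $Q({<}y)=\sum_{z<y}Q(z)$. The selection algorithm draws $K$, makes $K$ independent runs of the base mechanism, and returns the largest result. If $K=0$, it returns a symbol $\bot\notin\Y$. Its output distributions on $X$ and $X'$ are $A$ and $A'$.

\begin{theorem}\label{thm:main}
Let $\varphi$ be the PGF of $K$ and let $f:[0,\infty)\to\mathbb{R}$ be convex. There are numbers $t_y\in(0,1)$, $y\in\Y$, such that, with
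\begin{equation}\label{eq:q}
q_y=Q({<}y)+t_y\,Q(y),\qquad q'_y=Q'({<}y)+t_y\,Q'(y),
\end{equation}
we have
\begin{equation}\label{eq:main}
H_f(A\|A')\le f(1)\,\PP(K=0)+\sum_{y\in\Y}
f\!\left(\frac{Q(y)\varphi'(q_y)}{Q'(y)\varphi'(q'_y)}\right)Q'(y)\varphi'(q'_y).
\end{equation}
For the hockey-stick divergence, the $t_y$ can be chosen so that equality holds.
\end{theorem}

The numbers $q_y$ and $q'_y$ come from the same post-processing. They are the probabilities, under $Q$ and under $Q'$, of passing the test that accepts every $z<y$, accepts $y$ with probability $t_y$, and rejects every $z>y$. For $\PP(K=0)=0$, inequality~\eqref{eq:main} is therefore Theorem~4.1 of \citet{krw}.

\begin{remark}
\citet{krw} assume $\PP(K=0)=0$ in their Appendix~B. Without that assumption, the first term of~\eqref{eq:main} is needed. For example, let $K$ be uniform on $\{0,1\}$, $Q=Q'$ and $f(z)=z^2$. Then the left side is $1$, while the sum is $1/2$ for every post-processing. Returning some other data-independent output in place of $\bot$ is a post-processing, so it cannot increase the left side.
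\end{remark}

\begin{remark}
Let $K\ge1$, $f(z)=z^\alpha$ with $\alpha>1$, and $D_\alpha(Q\|Q')<\infty$. Each nonzero summand in~\eqref{eq:main} is $Q(y)^\alpha Q'(y)^{1-\alpha}$ times the factor $\varphi'(q_y)^\alpha\varphi'(q'_y)^{1-\alpha}$. If $(q,q')$ is the pair with the largest factor, then
\[
D_\alpha(A\|A')\le D_\alpha(Q\|Q')+\frac{1}{\alpha-1}\log\big(\varphi'(q)^\alpha\varphi'(q')^{1-\alpha}\big).
\]
This is the bound in Lemma~7 of \citet{ps}.
\end{remark}

\paragraph{Comparison with the existing proof.}
Both proofs start by writing $A(y)$ as an increment of $\varphi$, and both arrive at a randomized threshold test. We take these two ingredients from \citet{ps}. In between, \citet{krw}
\begin{enumerate}
\item express $A(y)$ and $A'(y)$ through expectations of $\varphi'$ at two uniform random variables;
\item invoke the joint convexity of $(u,v)\mapsto f(u/v)v$;
\item apply Jensen's inequality in two variables;
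\item couple the two random variables;
\item remove the expectation by maximizing over an auxiliary output and an interpolation parameter.
\end{enumerate}
We replace these steps by the chain~\eqref{eq:chain}, which has two equalities and one inequality. Supporting lines also underlie Jensen's inequality, so the convexity of $f$ enters both proofs in a related way. The saving comes from using the line \emph{first}. What remains is a scalar problem that the mean value theorem solves exactly, with nothing to integrate, couple or maximize. The hockey-stick summand is already the positive part of a linear form, so in that case even the one inequality disappears.

Appendix~\ref{app:general} extends the theorem to general output spaces. Nothing from that extension is needed for Theorem~\ref{thm:main}.

\section{Bounds for Specific Distributions}\label{sec:specific}

The results of this section are known. We include them to give the complete path from the algorithm to its privacy profile. Let $\delta(\cdot)$ be the privacy profile of the base mechanism. Call $(q,q')$ a \emph{post-processed pair} if $q=\sum_z g(z)Q(z)$ and $q'=\sum_z g(z)Q'(z)$ for some $g:\Y\to[0,1]$.

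The following step is implicit in \citet{krw}, and \citet{xiang} give a bound of the same form.

\begin{corollary}\label{cor:ratio}
Let $m<\infty$ and $R>0$, and suppose that $\varphi'(q)\le R\,\varphi'(q')$ for all post-processed pairs. Then
\[
H_{\ee^\epsilon}(A\|A')\le m\,\delta(\epsilon-\log R)
\]
for all $\epsilon\ge0$, and for all $\epsilon\in\mathbb{R}$ if $\PP(K=0)=0$.
\end{corollary}

\subsection{Truncated Negative Binomial Distribution}

For $\eta>-1$ and $\gamma\in(0,1)$, the distribution $\mathcal{D}_{\eta,\gamma}$ gives each $k\ge1$ a probability proportional to $\frac{(1-\gamma)^k}{k!}\prod_{i=1}^{k-1}(i+\eta)$.

\begin{theorem}[{\citealp[Theorem~5.2]{krw}}]\label{thm:negbin}
Let $K\sim\mathcal{D}_{\eta,\gamma}$. For all $\epsilon\in\mathbb{R}$ and $\epsilon_1\ge0$,
\[
H_{\ee^\epsilon}(A\|A')\le m\,\delta\Big(\epsilon-(\eta+1)\log\big(\ee^{\epsilon_1}+\tfrac{1-\gamma}{\gamma}\,\delta(\epsilon_1)\big)\Big).
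\]
\end{theorem}

When $\delta(\epsilon_1)=0$, this gives the $(\eta+2)\epsilon_1$-DP guarantee of \citet{ps}. The case $\eta=1$ is that of \citet{lt}.

\subsection{Binomial and Poisson Distributions}

\begin{theorem}[{\citealp[Theorem~5.7 and Corollary~5.8]{krw}}]\label{thm:bin}
Let $\epsilon,\epsilon_1\ge0$ and put $c=\ee^{\epsilon_1}-1+\delta(\epsilon_1)$. If $K\sim\mathrm{Bin}(n,p)$ with $0<p<1$ and $\ee^{\epsilon_1}\ge1+\frac{p}{1-p}\delta(\epsilon_1)$, then
\[
H_{\ee^\epsilon}(A\|A')\le m\,\delta\big(\epsilon-(n-1)\log(1+pc)\big).
\]
If $K\sim\mathrm{Poisson}(m)$, then $H_{\ee^\epsilon}(A\|A')\le m\,\delta(\epsilon-mc)$.
\end{theorem}

\section{Conclusions}

The general bound for private selection reduces to the case of affine $f$, where it is the mean value theorem. Besides shortening the proof, this shows that the bound loses nothing for the hockey-stick divergence. All of the slack in the resulting privacy profiles comes from the later step of replacing the base distributions, $\varphi'(q_y)$ and $\varphi'(q_y)/\varphi'(q'_y)$ by their worst cases.

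\appendix

\section{Proof of Theorem~\ref{thm:main} (General Bound)}\label{app:main}

\begin{proof}
Fix $y\in\Y$. The algorithm returns $y$ exactly when all $K$ runs are at most $y$ but not all are below $y$. Hence
\[
A(y)=\varphi\big(Q({<}y)+Q(y)\big)-\varphi\big(Q({<}y)\big),
\]
and likewise for $A'(y)$. Given $a,b\in\mathbb{R}$, consider
\[
h(t)=a\,\varphi\big(Q({<}y)+tQ(y)\big)+b\,\varphi\big(Q'({<}y)+tQ'(y)\big).
\]
This function is continuous on $[0,1]$. It is differentiable on $(0,1)$, where each argument of $\varphi$ is either constant or lies in $(0,1)$. The mean value theorem gives $t_y\in(0,1)$ such that, in the notation~\eqref{eq:q},
\begin{equation}\label{eq:mvt}
aA(y)+bA'(y)=au+bv,\qquad u=Q(y)\varphi'(q_y),\quad v=Q'(y)\varphi'(q'_y).
\end{equation}

If $Q(y)$ and $Q'(y)$ are positive, then so are $A(y)$, $A'(y)$ and $v$. Choose $a,b$ so that $az+b$ is a supporting line of $f$ at $A(y)/A'(y)$. Then
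\begin{equation}\label{eq:chain}
f\!\left(\frac{A(y)}{A'(y)}\right)A'(y)\;=\;aA(y)+bA'(y)\;=\;au+bv\;\le\; f\!\left(\frac uv\right)v .
\end{equation}
If $Q(y)$ or $Q'(y)$ is zero, choose $a=b=1$. Then $A(y)=u=0$ or $A'(y)=v=0$, so~\eqref{eq:mvt} gives $(A(y),A'(y))=(u,v)$ and the two ends of~\eqref{eq:chain} coincide. Summing over $y$ and adding the contribution $f(1)\PP(K=0)$ of $\bot$ proves~\eqref{eq:main}.

For equality in the hockey-stick case, choose $(a,b)=(1,-\ee^\epsilon)$ for every $y$ and take positive parts in~\eqref{eq:mvt}.
\end{proof}

\subsection{The Case of a General Output Space}\label{app:general}

Let $\Y$ be a measurable space with a total preorder $\preceq$ whose graph is measurable in $\Y\times\Y$. An example is a space of trained models ranked by a measurable real score. The algorithm returns the earliest of the best runs. Now $Q,Q',A,A'$ denote densities on $\Y$ with respect to a $\sigma$-finite measure $\mu$, and divergences are defined by integrals.

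For $Z\sim Q$, put $L(y)=\PP(Z\prec y)$ and $U(y)=\PP(Z\preceq y)$. Define $L'$ and $U'$ from $Q'$ in the same way.

\begin{theorem}
Theorem~\ref{thm:main} holds in this setting, with $\int_\Y\cdots\dd\mu(y)$ in place of the sum, with $y\mapsto t_y$ measurable, and with
\[
q_y=(1-t_y)L(y)+t_yU(y),\qquad q'_y=(1-t_y)L'(y)+t_yU'(y).
\]
\end{theorem}

The common post-processing now accepts every output below $y$, accepts each output tied with $y$ with probability $t_y$, and rejects the rest.

\begin{proof}
The set $N=\{U=0\}$ is $Q$-null, because independent $Z_1,Z_2\sim Q$ satisfy
\[
\PP(Z_1,Z_2\in N)\le2\,\PP(Z_2\in N,\ Z_1\preceq Z_2)=0 .
\]
Reversing the order shows the same for $\{L=1\}$. We take the density $Q$ to vanish on both sets, and treat $Q'$ likewise.

Fix $y$ and write $L,U$ for $L(y),U(y)$. Run $i$ wins when all earlier runs are worse and no later run is better. Therefore
\[
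A(y)=Q(y)\sum_{k\ge1}\PP(K=k)\sum_{i=1}^kL^{i-1}U^{k-i}=
\begin{cases}
Q(y)\,\dfrac{\varphi(U)-\varphi(L)}{U-L},&L<U,\\[2ex]
Q(y)\,\varphi'(L),&L=U.
\end{cases}
\]
So $A(y)$ is the increment over $[0,1]$ of a continuous function whose derivative on $(0,1)$ is
\[
u_y(t)=Q(y)\,\varphi'\big((1-t)L+tU\big).
\]
That function is $Q(y)\varphi((1-t)L+tU)/(U-L)$ in the first case and $tA(y)$ in the second. Both $A(y)$ and $u_y(t)$ are positive and finite if $Q(y)>0$, and both vanish otherwise. The same holds for $A'(y)$ and the corresponding function $v_y(t)$.

These are the only properties used in~\eqref{eq:mvt} and~\eqref{eq:chain}. Writing $F(u,v)=f(u/v)v$, we conclude that for every $y$ some $t\in(0,1)$ satisfies
\begin{equation}\label{eq:pointwise}
F\big(A(y),A'(y)\big)\le F\big(u_y(t),v_y(t)\big),
\end{equation}
with equality in the hockey-stick case.

It remains to choose $t$ measurably. Where the left side is infinite, so is the right side for every $t$, and we take $t_y=1/2$. Elsewhere, let $D(y,t)$ be the positive part of the left side minus the right side. In the hockey-stick case, use the absolute value instead. Then $D$ is measurable in $y$, continuous in $t\in(0,1)$, and has a zero for every $y$.

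For a compact interval $I\subset(0,1)$, the set of $y$ with a zero in $I$ is measurable: it is the set where the infimum of $D(y,\cdot)$ over a countable dense subset of $I$ vanishes. Let $t_y$ be the least zero in the first interval $[1/n,1-1/n]$, $n\ge3$, that contains one. Each set $\{t_y\le s\}$ is a countable Boolean combination of the sets just described, so $t_y$ is measurable.

Finally, integrate~\eqref{eq:pointwise} at $t=t_y$ and add the contribution of $\bot$. Both integrals exist in $(-\infty,\infty]$, since any fixed supporting line $az+b$ gives the integrable lower bound $aA+bA'$.
\end{proof}

If ties have probability zero under $Q$ and $Q'$, then $u_y\equiv A(y)$ and $v_y\equiv A'(y)$. Equality then holds for every $f$, which recovers the continuous case in Appendix~B of \citet{krw}.

\section{Proofs for Section~\ref{sec:specific}}

The computations below are those of \citet{krw} in condensed form. They also apply in the setting of Appendix~\ref{app:general}, with integrals in place of sums.

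Write $\delta_1=\delta(\epsilon_1)$. Every post-processed pair satisfies
\begin{equation}\label{eq:pp}
q\le\ee^{\epsilon_1}q'+\delta_1,\qquad 1-q'\le\ee^{\epsilon_1}(1-q)+\delta_1 .
\end{equation}
The first inequality holds because $\sum_z g(z)\big(Q(z)-\ee^{\epsilon_1}Q'(z)\big)\le H_{\ee^{\epsilon_1}}(Q\|Q')$. For the second, replace $g$ by $1-g$ and exchange $X$ and $X'$.

\subsection{Proof of Corollary~\ref{cor:ratio}}

\begin{proof}
The first term of~\eqref{eq:main} is $[1-\ee^\epsilon]_+\PP(K=0)=0$. Since $\varphi'(q'_y)\ge\varphi'(q_y)/R$ and $\varphi'(q_y)\le m$, each summand satisfies
\[
\big[Q(y)\varphi'(q_y)-\ee^\epsilon Q'(y)\varphi'(q'_y)\big]_+
\le m\,\big[Q(y)-\ee^{\epsilon-\log R}\,Q'(y)\big]_+ .
\]
Summing over $y$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:negbin} (Truncated Negative Binomial Distribution)}

\begin{proof}
By the binomial series, $\varphi'(z)$ is proportional to $w(z)^{-\eta-1}$, where $w(z)=\gamma+(1-\gamma)(1-z)\ge\gamma$. The second inequality in~\eqref{eq:pp} and $\ee^{\epsilon_1}\ge1$ give
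\[
w(q')\le\ee^{\epsilon_1}w(q)+(1-\gamma)\delta_1\le\big(\ee^{\epsilon_1}+\tfrac{1-\gamma}{\gamma}\delta_1\big)\,w(q).
\]
Apply Corollary~\ref{cor:ratio} with $R=\big(\ee^{\epsilon_1}+\frac{1-\gamma}{\gamma}\delta_1\big)^{\eta+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bin} (Binomial and Poisson Distributions)}

\begin{proof}
In the binomial case, $\varphi'(z)=m(1-p+pz)^{n-1}$. We have
\[
1-p+pq\;\le\;1-p+p(\ee^{\epsilon_1}q'+\delta_1)\;\le\;(1+pc)(1-p+pq').
\]
The first step is~\eqref{eq:pp}. The second compares two affine functions of $q'\in[0,1]$. They agree at $q'=1$, and at $q'=0$ the comparison is the hypothesis $p\delta_1\le(1-p)(\ee^{\epsilon_1}-1)$. Apply Corollary~\ref{cor:ratio} with $R=(1+pc)^{n-1}$.

In the Poisson case, $\varphi'(z)=m\,\ee^{m(z-1)}$, and~\eqref{eq:pp} gives $q-q'\le c$. Apply Corollary~\ref{cor:ratio} with $R=\ee^{mc}$.
\end{proof}

\end{document}
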